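# Matching Bounds on the Conditional Mutual Information of Noisy, Iterative Algorithms from a Single Run

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haghifam, Negrea, Khisti, Roy and Dziugaite (2020) control the generalization error of Langevin dynamics through the conditional mutual information (CMI) of its trajectory, using a prior that performs a hypothesis test as training proceeds. Their bound and its successors leave open how much information the trajectory actually carries. We determine this amount up to constant factors. The answer is an explicit function of the per-example training gradients along one run, and it needs no held-out data and no retraining. The upper and lower bounds hold in expectation and, with exponential tails, for the individual run. They assume neither convexity nor smoothness, and they cover Gaussian and Laplace noise. The constants do not depend on the dimension, the sample size, the number of steps or the noise level. As consequences, an adaptive run carries the same order of information as a replay with its gradients frozen, and CMI composes adaptively for these mechanisms. We also find the exact order of the gain available from hypothesis testing.

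## 1 Introduction

A learning algorithm receives an IID sample $S=(Z_1,\dots,Z_n)$ from a distribution $\mathcal D$ and returns a parameter $W$. For a loss $\ell$ with values in $[0,1]$, write $R_{\mathcal D}$ for the risk and $\hat R_S$ for the empirical risk. The expected generalization error is
$$\mathrm{EGE}=\mathbb E[R_{\mathcal D}(W)-\hat R_S(W)].$$

Russo and Zou [21] and Xu and Raginsky [25] bounded this error in terms of $I(W;S)$. Steinke and Zakynthinou [22] replaced that quantity by one that is always finite. Draw a $2\times n$ super sample $\tilde Z$ with IID entries from $\mathcal D$, draw $U$ uniformly from $\{0,1\}^n$, and train on $Z_j=\tilde Z_{U_j,j}$.

**Theorem 1.1** ([22]). $\mathrm{EGE}\le\sqrt{2I(W;U\mid\tilde Z)/n}$.

For a noisy, iterative algorithm, the usual next step is to replace $W$ by the whole trajectory $Y$, as proposed by Pensia, Jog and Loh [19].

**Definition 1.2.** The *trajectory CMI* and its *information density* [14] are
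$$\mathrm{CMI}=I(Y;U\mid\tilde Z)=\mathbb E\,\iota,\qquad \iota=\log\frac{p(Y\mid\tilde Z,U)}{p(Y\mid\tilde Z)}.$$

Most analyses of the trajectory charge a penalty for each step and add the penalties [1, 4, 16, 18, 19, 23, 24]. This charges repeatedly for the same information. Haghifam et al. [9] observed that a prior can avoid some of these charges by inferring $U$ from past iterates. They describe a test among the $2^m$ values of $m$ hidden indices and carry it out for $m=1$; see [20] for minibatches. They measure the resulting gain by simulation and leave its analytical size open.

We ask what the best possible prior achieves, that is, how large $\mathrm{CMI}$ is. The definition involves $2^n$ training sets, and on a non-convex loss each of them may lead to entirely different gradients. We show that the gradients of the one run that took place suffice.

For Langevin dynamics the result reads as follows. Let $\eta_t$ be the step size, $\beta_t$ the inverse temperature and $\tilde\ell$ the surrogate loss. Pair the training points, and form the $(n/2)\times(n/2)$ matrix
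$$K_{jk}=\sum_{t=1}^T\frac{\beta_t\eta_t}{2n^2}\langle \delta_{t,j},\delta_{t,k}\rangle,\qquad \delta_{t,j}=\nabla\tilde\ell(Z_{2j},W_{t-1})-\nabla\tilde\ell(Z_{2j-1},W_{t-1}).\tag{1}$$
Let $\Delta$ have independent coordinates, each the difference of two independent Poisson(1) variables. Then, up to universal constant factors,
$$\mathrm{CMI}\ \asymp\ \mathbb E\Big[-\log\mathbb E_\Delta\, e^{-\Delta^\top K\Delta/8}\Big].\tag{2}$$

The closest earlier two-sided results concern experiments fixed in advance. The quantity in brackets in (2) is a cutoff rate in the sense of coding theory [7]. Haussler and Opper [13] bound mutual information on both sides by related integrals of pairwise divergences, for conditionally IID observations. Following Jain, Sah and Sawhney [15], Li [17] compares the Rényi entropies of positive orders of a fixed weighted Bernoulli sum. That is the noiseless, non-adaptive counterpart of our Theorem 2.4.

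For adaptive linear measurements, Hamidi and Bayati [11] give a one-sided estimate in terms of the prior covariance and the horizon. Time-integrated gradient kernels similar to (1) appear in the generalization bounds of Chen et al. [5]. We know of no earlier matching bounds for the CMI of general adaptive trajectories.

### 1.1 Contributions

1. We determine the order of the information that the trajectory carries about any subset of the indices, given the others (Theorem 2.4).
2. We deduce that freezing the gradients of a run changes its CMI by at most a constant factor. This gives an adaptive composition theorem for CMI (Corollary 2.5).
3. Our main result determines both $\mathrm{CMI}$ and the realized value of $\iota$ from the training gradients of a single run (Theorem 3.2).
4. For Langevin dynamics, we quantify the gain from hypothesis testing. We also show that no function of the spectrum of $K$ can replace the expression in (2) (Section 4).

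### 1.2 Definitions from Probability and Information Theory

Logarithms are natural. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such factors. The symbols $\mathbb E_\Delta$ and $\mathbb E_\omega$ average over the named auxiliary variable only.

We use exponential stochastic inequalities, as in [8]. For $a>0$, write
$$X\trianglelefteq_a X'\quad\text{if}\quad\mathbb E\,e^{(X-X')/a}\le1.$$
For integrable variables this implies $\mathbb EX\le\mathbb EX'$. It also implies $X\le X'+a\log(1/\delta)$ with probability at least $1-\delta$. Multiplying both sides by a positive number multiplies the subscript by that number. By Hölder's inequality, two such relations can be added, and their subscripts add.

## 2 Connections between Adaptive and Frozen Runs

This section compares an adaptive algorithm with the non-adaptive experiment obtained by freezing its gradients. Proofs are in Appendix A.

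**Definition 2.1.** A *noisy, iterative algorithm* starts from a seed $Y_0$ independent of the data and computes
$$Y_t=\sum_{i=1}^n g_t(Z_i,Y_{0:t-1})+\xi_t\in\mathbb R^d,\qquad t=1,\dots,T.\tag{3}$$
The $g_t$ are arbitrary measurable functions. The $\xi_t$ are independent of each other, the seed and the data, and have positive densities $q_t$. The trajectory is $Y=Y_{0:T}$, and the output $W$ is a function of $Y$.

We abbreviate $g_t(z,Y_{0:t-1})$ to $g_t(z)$. The definition includes Langevin dynamics, per-example clipping, and momentum or Adam applied to noisy gradients. Step sizes, noise scales and stopping rules may depend on the past trajectory, since they can be absorbed into $g_t$.

**Definition 2.2.** Let $b_t(v)=\int\sqrt{q_t(\xi)q_t(\xi-v)}\,d\xi$. For $\kappa\ge2$, the noise is *$\kappa$-regular* if
$$\int\frac{q_t(\xi)^2}{q_t(\xi-v)}\,d\xi\le b_t(v)^{-2\kappa}\qquad\text{for all }t,v.\tag{4}$$

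Standard Gaussian noise has $b_t(v)=e^{-\|v\|^2/8}$ and satisfies (4) with equality for $\kappa=4$.

For one-dimensional Laplace noise, $b_t(v)=e^{-|v|/2}(1+|v|/2)$, and the integral in (4) is $\frac23e^{|v|}+\frac13e^{-2|v|}$. The ratio of its logarithm to $-2\log b_t(v)$ is continuous in $|v|>0$, with limits $4$ and $1$. So Laplace noise is regular with a universal $\kappa$.

Condition (4) is preserved by rescaling and by taking independent coordinates. *We assume $\kappa$-regular noise throughout.*

**Definition 2.3.** Let $v=(v_{t,j})_{t\le T,\,j\in J}$ be a finite array of vectors in $\mathbb R^d$. For $x\in\mathbb Z^J$, put
$$B_v(x)=\prod_{t=1}^Tb_t\Big(\sum_{j\in J}x_jv_{t,j}\Big),\qquad \Gamma(v)=-\log\mathbb E_\Delta B_v(\Delta),$$
with $\Delta$ as in the introduction. We call $\Gamma(v)$ the *collision exponent* of $v$.

The number $e^{-\Gamma(v)}$ is the average overlap between the output laws of two independent Poisson reweightings of the fixed array. Since $B_v(0)=1$ and $\mathbb P(\Delta_j=0)\ge e^{-2}$, we have $0\le\Gamma(v)\le2|J|$.

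The first array we use consists of the two-sample incoherences of [9], scaled by the noise:
$$\tilde\zeta_{t,j}=g_t(\tilde Z_{1,j})-g_t(\tilde Z_{0,j}).$$
Let $\tilde\Gamma_J$ be the collision exponent of the columns in $J\subseteq[n]$, and let $\tilde\Gamma=\tilde\Gamma_{[n]}$. Put
$$\iota_J=\log\frac{p(Y\mid\tilde Z,U)}{p(Y\mid\tilde Z,U_{J^c})}.$$

**Theorem 2.4.** For every noisy, iterative algorithm and every $J\subseteq[n]$,
$$\iota_J\trianglelefteq_{11}320\kappa^2\,\tilde\Gamma_J,\qquad\tilde\Gamma_J\trianglelefteq_{16}12\,\iota_J.$$
Both relations also hold conditionally on any value of $(\tilde Z,U_{J^c})$. In particular,
$$\tfrac1{12}\,\mathbb E\tilde\Gamma_J\le I(Y;U_J\mid\tilde Z,U_{J^c})\le320\kappa^2\,\mathbb E\tilde\Gamma_J.$$

The difficulty in the upper bound is that the algorithm may use what it has learned to select gradients for which the true $U$ is atypical. We therefore use a prior that entertains every *integer* weighting of the examples. One such prior performs well for every array, apart from an exponentially small set of index vectors. Steering $U$ into that set costs more information than it yields, which closes the argument.

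For a deterministic array $v$, let
$$\Phi(v)=I\Big(U^\circ;\big(\textstyle\sum_jU^\circ_jv_{t,j}+\xi_t^\circ\big)_{t\le T}\Big),$$
where $U^\circ$ and $\xi^\circ$ are fresh indices and fresh noise. Thus $\Phi(\tilde\zeta)$ is the information in a replay of the run with its gradient functions frozen. Theorem 2.4 also applies to a deterministic array, and gives
$$\tfrac1{12}\Gamma(v)\le\Phi(v)\le320\kappa^2\,\Gamma(v).\tag{5}$$

**Corollary 2.5.** With $A=3840\kappa^2$,
$$A^{-1}\,\mathbb E\Phi(\tilde\zeta)\le\mathrm{CMI}\le A\,\mathbb E\Phi(\tilde\zeta).$$
In particular, suppose that step $t$, run alone on uniform indices, reveals at most $c_t$ nats about them for every fixed history and super sample. Then $\mathrm{CMI}\le A\sum_tc_t$.

Steinke and Zakynthinou [22] obtain adaptive composition by passing to a stronger quantity, which takes a supremum over the law of $U$. For the mechanisms considered here, the uniform law suffices, and the loss does not grow with $T$.

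**Remark 2.6.** Freezing can fail completely for other ways of observing a sum. Locate $\sum_j2^{-j}U_j$ by bisection, using $n$ threshold comparisons. This reveals $n\log2$ nats. Now apply the same thresholds to a fresh $U^\circ$. The answers are determined by the first coordinate at which $U^\circ$ differs from $U$, so they carry at most $2\log2$ nats.

## 3 Matching Bounds based on the Training Sample

The exponent $\tilde\Gamma$ uses gradients at held-out points. We now remove them. Assume that $n$ is even, and define
$$\zeta_{t,j}=g_t(Z_{2j})-g_t(Z_{2j-1})\quad(j\le n/2),\qquad\hat\Gamma=\Gamma(\zeta).$$
Proofs for this section are in Appendix B.

**Theorem 3.1.** $\ \hat\Gamma\trianglelefteq_{10}10\,\tilde\Gamma\ $ and $\ \tilde\Gamma\trianglelefteq_{104}125\kappa\,\hat\Gamma$.

An overfitted model can have small training gradients and large held-out gradients, so the second relation may look doubtful. It holds because the algorithm cannot reliably reach such a model without first accumulating a large exponent on the training sample.

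Combining the two theorems gives the main result.

**Theorem 3.2.** For every distribution $\mathcal D$ and every noisy, iterative algorithm with $\kappa$-regular noise,
$$\frac1{120}\,\mathbb E\hat\Gamma\ \le\ \mathrm{CMI}\ \le\ 40000\,\kappa^3\,\mathbb E\hat\Gamma.$$
Moreover, for every $\delta\in(0,1/2)$, with probability at least $1-2\delta$,
$$\frac{\hat\Gamma}{120}-2\log\frac1\delta\ \le\ \iota\ \le\ 40000\,\kappa^3\Big(\hat\Gamma+\log\frac1\delta\Big).$$

The bounds in expectation have no additive term. They therefore cover the whole range, from vanishing information to complete identification of the training set.

**Remark 3.3.** For odd $n$, omit the last point from $\hat\Gamma$. The lower bounds are unchanged, and the upper bounds hold with $\hat\Gamma+1$ in place of $\hat\Gamma$.

**Remark 3.4.** Conditioning on the super sample is essential. We always have $\hat\Gamma\le n$. In contrast, $I(Y;S)$ is unbounded already for one noisy sum of Gaussian data, as the noise level decreases.

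## 4 Consequences for generalization bounds

Theorems 1.1 and 3.2 give a generalization bound of order $\sqrt{\mathbb E\hat\Gamma/n}$. The lower bound shows that no other estimate of the trajectory CMI can improve this order. Proofs for this section are in Appendix C.

### 4.1 Bounding Generalization Error via the Collision Exponent

The argument behind Theorem 3.1 also gives the generalization bound directly, with a much smaller constant.

**Proposition 4.1.** For even $n$, $\ |\mathrm{EGE}|\le\sqrt{10\kappa\,\mathbb E\hat\Gamma/n}$.

### 4.2 Example: Langevin Dynamics and the Value of Hypothesis Testing

Consider
$$W_t=W_{t-1}-\frac{\eta_t}n\sum_{i=1}^n\nabla\tilde\ell(Z_i,W_{t-1})+\sqrt{2\eta_t/\beta_t}\;\xi_t,\qquad\xi_t\sim\mathcal N(0,I_d).$$
This is (3) with $Y_0=W_0$ and
$$Y_t=\sqrt{\frac{\beta_t}{2\eta_t}}\,(W_t-W_{t-1}),\qquad g_t(z)=-\frac1n\sqrt{\frac{\beta_t\eta_t}2}\,\nabla\tilde\ell(z,W_{t-1}).$$
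For Gaussian noise, $B_v(x)=e^{-x^\top Gx/8}$, where $G_{jk}=\sum_t\langle v_{t,j},v_{t,k}\rangle$ is the Gram matrix of the array. The Gram matrix of $\zeta$ is the matrix $K$ in (1), so Theorem 3.2 proves (2). Write $\tilde K$ for the Gram matrix of $\tilde\zeta$.

The prior of [9] knows every index except one, say $U_j$. Without a hypothesis test, its expected KL cost over the trajectory is $\mathbb E\tilde K_{jj}/8$. The next result gives the least cost of any prior with the same knowledge.

**Corollary 4.2.** Let $Q$ be the law of $W_{0:T}$ given $(\tilde Z,U)$. Let $P$ range over laws on trajectories that depend only on $(\tilde Z,U_{\{j\}^c})$. Then
$$\min_P\ \mathbb E\,\mathrm{KL}(Q\,\|\,P)\ \asymp\ \mathbb E\min\{1,\tilde K_{jj}\}.$$

Up to constants, the most that learning one index can do is truncate the accumulated incoherence at one. This agrees with the plateaus seen in the experiments of [9].

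When all indices are hidden, the answer depends on how the gradients of different examples are arranged. The spectrum captures only part of this dependence.

**Proposition 4.3.** Let the noise be standard Gaussian.

1. If the Gram matrix of $v$ has eigenvalues $\lambda_1,\dots,\lambda_m$, then
$$c\sum_k\min\{1,\lambda_k\}\le\Gamma(v)\le\frac12\sum_k\log(1+\lambda_k).$$
2. For every $m$, there are arrays $v,v'$ with $m$ columns such that
$$\Gamma(v)\le12\log(m+1),\qquad\Gamma(v')\ge cm,$$
although their Gram matrices have the same spectrum and all diagonal entries at least one.

**Remark 4.4.** Part 1 and Theorem 3.2 identify two regimes.

- If $\|K\|_{\rm op}\le1$ almost surely, then $\mathrm{CMI}\asymp\mathbb E\operatorname{tr}K$. Adding up squared incoherences, in the manner of [18], then already has the optimal order.
- If the expected number of eigenvalues above one is of order $n$, then so is $\mathrm{CMI}$. No prior on trajectories can then make the bound $\sqrt{2\,\mathrm{CMI}/n}$ tend to zero.

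Part 2 shows that any upper bound on $\Gamma$ computed from the spectrum can be too large by a factor of order $m/\log m$. The same is true of the sum of the truncated one-index costs.

**Remark 4.5.** Our lower bounds concern the information in the trajectory. The final iterate can carry much less information [6, 12], and the generalization error itself can be smaller than the CMI bound. We have not optimized the constants. We also give no efficient algorithm for evaluating $\hat\Gamma$ within a constant factor. For Gaussian noise, Proposition 4.3 evaluates it within a factor $C\log(2+\|K\|_{\rm op})$.

## A Proofs of Section 2

We begin with a Fourier representation, of the kind used in Littlewood–Offord theory [10]. Put
$$\tau(\theta)=|1-e^{i\theta}|^2=2-2\cos\theta\in[0,4].$$

**Lemma A.1.** There are independent random vectors $\omega_1,\dots,\omega_T$, whose laws depend only on the noise, with the following property. For every array $v$, setting $\theta_j=\sum_t\langle\omega_t,v_{t,j}\rangle$,
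$$B_v(x)=\mathbb E_\omega e^{i\langle\theta,x\rangle},\qquad e^{-\Gamma(v)}=\mathbb E_\omega e^{-\sum_j\tau(\theta_j)}.$$

*Proof.* By Plancherel's theorem, the squared modulus of the unitary Fourier transform of $\sqrt{q_t}$ is a probability density with characteristic function $b_t$. Let $\omega_t$ have this density. This gives the first identity. The second follows because $\Delta_j$ has characteristic function $e^{-\tau}$. ∎

We use two elementary facts repeatedly. First, the difference of two independent Bernoulli$(\alpha)$ variables has characteristic function $1-\alpha(1-\alpha)\tau$. Second, if $X\ge0$ and $\mathbb Ee^{-X}=e^{-\gamma}$, then Jensen's inequality gives
$$\mathbb Ee^{-aX}\le e^{-a\gamma}\quad(0\le a\le1),\qquad\mathbb Ee^{-aX}\ge e^{-a\gamma}\quad(a\ge1).\tag{6}$$

Now let $\mu_t$ and $v_{t,j}$ be measurable functions of $y_{0:t-1}$. For $x\in\mathbb Z^J$, define
$$p_x(y)=\prod_{t=1}^Tq_t\Big(y_t-\mu_t-\sum_jx_jv_{t,j}\Big).\tag{7}$$
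This is a positive probability density with respect to $dy$, the product of the law of $Y_0$ and Lebesgue measure. Write $B_y$ and $\Gamma(y)$ for the quantities in Definition 2.3, evaluated at the array $v(y)$.

**Lemma A.2.** For all $x,x'\in\mathbb Z^J$,
$$\int\frac{\sqrt{p_xp_{x'}}}{B_y(x'-x)}\,dy=1,\qquad\int\frac{p_x^2}{p_{x'}}\,B_y(x'-x)^{2\kappa}\,dy\le1.$$

*Proof.* Both integrands are products over $t$, and the $t$-th factor of $B_y$ depends only on $y_{0:t-1}$. Integrate out $y_T,\dots,y_1$ in that order. In the first integral, each step gives $1$ by the definition of $b_t$. In the second, each step gives at most $1$ by (4). ∎

The next lemma constructs the prior. The essential point is that the prior does not depend on the array. Smoothing by a wide lattice distribution is also used in [15]. Step 2 is the entropy method for self-bounding functions [2, Ch. 6].

**Lemma A.3.** Let $s\ge4$. Let $U\in\{0,1\}^J$ have independent Bernoulli$(\alpha_j)$ coordinates, with $\alpha_j(1-\alpha_j)\le2/9$. There is a law $\pi$ on $\mathbb Z^J$, depending only on $s$ and $(\alpha_j)$, such that for every deterministic array $v$,
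$$\mathbb E\,F_v(U)^{-s}\le e^{10s^2\Gamma(v)},\qquad\text{where }F_v(u)=\sum_x\pi(x)B_v(x-u).$$

*Proof.* Put $a=1/(2\sqrt s)\le1/4$. Let $X$ have IID integer coordinates with $\mathbb P(X_j=k)\propto e^{-a|k|}$. Let $U'$ be a copy of $U$, with $U,U',X$ independent. Take $\pi$ to be the law of $U'+X$. It is a product measure, and its marginals satisfy
$$e^{-a}\le\pi_j(k\pm1)/\pi_j(k)\le e^a.$$
Fix $v$, drop it from the notation, and put $f=-\log F\ge0$.

*Step 1: $f$ controls its own increments.* Fix $u$, and let $\rho(x)=\pi(x)B(x-u)/F(u)$. Since $\pi$ is a product measure and $B\le1$,
$$\sum_j\mathrm{KL}(\rho_j\|\pi_j)\le\mathrm{KL}(\rho\|\pi)\le f(u).$$
Let $u^j=u+\sigma e_j$ be $u$ with coordinate $j$ flipped, where $\sigma=\pm1$. A change of the summation variable gives
$$\frac{F(u^j)}{F(u)}=\sum_k\rho_j(k)\,w(k),\qquad w(k)=\frac{\pi_j(k+\sigma)}{\pi_j(k)}.$$
The function $w$ takes values in $[e^{-a},e^a]$ and has mean one under $\pi_j$. By Pinsker's inequality,
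$$\Big|\frac{F(u^j)}{F(u)}-1\Big|\le(e^a-e^{-a})\sqrt{\tfrac12\mathrm{KL}(\rho_j\|\pi_j)}.$$
The logarithm is $e^a$-Lipschitz on $[e^{-a},\infty)$. Also, $(e^{2a}-1)^2/2\le4a^2=1/s$, because $a\le1/4$. Therefore
$$\sum_j\big(f(u^j)-f(u)\big)^2\le f(u)/s.\tag{8}$$

*Step 2: comparison of exponential moments.* Write $\operatorname{Ent}(H)=\mathbb E[H\log H]-\mathbb EH\log\mathbb EH$. A subscript $j$ means that only $U_j$ is averaged. Fix the other coordinates, and let $f_0,f_1$ be the two values of $f$. For every real $\lambda$,
$$\begin{aligned}\operatorname{Ent}_j(e^{\lambda f})&\le\operatorname{Cov}_j(\lambda f,e^{\lambda f})=\alpha_j(1-\alpha_j)\,\lambda(f_1-f_0)(e^{\lambda f_1}-e^{\lambda f_0})\\&\le\frac{\lambda^2}2(f_1-f_0)^2\,\mathbb E_je^{\lambda f}.\end{aligned}$$
The first inequality is Jensen's. The second uses $(x-y)(e^x-e^y)\le(x-y)^2(e^x+e^y)/2$.

Entropy is subadditive over independent coordinates: $\operatorname{Ent}(H)\le\sum_j\mathbb E\operatorname{Ent}_j(H)$ [2, Ch. 4]. Together with (8), this gives
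$$\operatorname{Ent}(e^{\lambda f})\le\frac{\lambda^2}{2s}\,\mathbb E[fe^{\lambda f}].$$
For $\psi(\lambda)=\log\mathbb Ee^{\lambda f(U)}$, this says that $(\psi(\lambda)/\lambda)'\le\psi'(\lambda)/(2s)$. The function $\psi(\lambda)/\lambda$ extends smoothly through zero. Integrating from $-1$ to $s$ yields
$$\frac{\psi(s)}s+\psi(-1)\le\frac{\psi(s)-\psi(-1)}{2s},\qquad\text{so}\qquad\psi(s)\le-(2s+1)\psi(-1).$$

*Step 3: the moment at $-1$.* The characteristic function of $X_j$ is
$$\Big(1+\frac{\tau}{4\sinh^2(a/2)}\Big)^{-1}\ge e^{-\tau/a^2}=e^{-4s\tau}.$$
That of $U_j'-U_j$ is at least $1-2\tau/9$, which is at least $e^{-\tau}$ on $[0,4]$. By Lemma A.1 and (6),
$$e^{\psi(-1)}=\mathbb E\,B(X+U'-U)\ge\mathbb E_\omega e^{-(4s+1)\sum_j\tau(\theta_j)}\ge e^{-(4s+1)\Gamma}.$$
Hence $\psi(s)\le(2s+1)(4s+1)\Gamma\le10s^2\Gamma$. ∎

**Proof of Theorem 2.4.** Condition on $(\tilde Z,U_{J^c})$, and write $U$ for $U_J$. Given $U$, the trajectory has a density $p_U$ of the form (7), with $v_{t,j}=\tilde\zeta_{t,j}$. We prove both relations for every family of the form (7), which also establishes (5). Put $\bar p=\mathbb E_Up_U$ and $\iota=\log(p_U/\bar p)(Y)$.

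*Lower bound.* Let $U'$ be an independent copy of $U$. For fixed $y$, define
$$\nu(y)=\mathbb E_{U,U'}\frac{\sqrt{p_U(y)p_{U'}(y)}}{B_y(U'-U)}.$$
By Lemma A.2, $\nu$ is a probability density. By Lemma A.1 and (6),
$$\mathbb E_{U,U'}B_y(U'-U)=\mathbb E_\omega\prod_j\big(1-\tau(\theta_j)/4\big)\le e^{-\Gamma(y)/4}.$$
The Cauchy–Schwarz inequality now gives
$$\big(\mathbb E_Up_U^{1/4}\big)^4=\big(\mathbb E_{U,U'}(p_Up_{U'})^{1/4}\big)^2\le\nu\,e^{-\Gamma/4}.$$
Consequently, by Hölder's inequality,
$$\mathbb E\,e^{(\Gamma(Y)-12\iota)/16}=\int e^{\Gamma/16}\,\bar p^{\,3/4}\,\mathbb E_Up_U^{1/4}\,dy\le\int\bar p^{\,3/4}\nu^{1/4}\,dy\le1.$$

*Upper bound for biased indices.* Suppose first that $U$ has a law as in Lemma A.3, and define $\bar p$ and $\iota$ with respect to that law. Take $s=4\kappa$, let $\pi$ be the prior of that lemma, and put
$$p_\pi=\sum_x\pi(x)p_x,\qquad f=-\log F_{v(Y)}(U).$$
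We claim that
$$\log\frac{p_U}{p_\pi}\trianglelefteq_12\kappa f,\qquad\log\frac{p_\pi}{\bar p}\trianglelefteq_10,\qquad4\kappa f\trianglelefteq_1\iota+160\kappa^2\Gamma(Y).\tag{9}$$

For the first relation, Jensen's inequality and Cauchy–Schwarz give
$$F_{v(y)}(u)^{2\kappa}\le\Big(\sum_x\pi(x)B_y(x-u)^\kappa\Big)^2\le p_\pi(y)\sum_x\pi(x)\frac{B_y(x-u)^{2\kappa}}{p_x(y)}.$$
Multiply by $p_u^2/p_\pi$ and integrate over $y$. The result is at most one by Lemma A.2.

The second relation holds because $Y$ has density $\bar p$ and $p_\pi$ integrates to one.

For the third, the factor $e^{-\iota}$ changes the joint law of $(U,Y)$ into the product of its marginals. Thus
$$\mathbb E\,e^{4\kappa f-\iota-160\kappa^2\Gamma(Y)}=\int\bar p(y)\,e^{-160\kappa^2\Gamma(y)}\,\mathbb E_UF_{v(y)}(U)^{-4\kappa}\,dy\le1,$$
by Lemma A.3 applied to each fixed $y$.

Add twice the first relation in (9), twice the second, and the third. The terms in $f$ cancel, and so does one copy of $\iota$. We obtain
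$$\iota\trianglelefteq_5160\kappa^2\Gamma(Y).\tag{10}$$

*Upper bound for uniform indices.* Write $U_j=\max(V_j,V_j')$, where all the $V_j,V_j'$ are independent Bernoulli$(\alpha)$ variables with $\alpha=1-2^{-1/2}<1/3$. Generate $Y$ from $p_U$. Let $p^V$ and $p^{V'}$ be the densities of $Y$ given $V$ and given $V'$, respectively. Then
$$\iota=\log\frac{p_U}{p^V}+\log\frac{p_U}{p^{V'}}+\log\frac{p^Vp^{V'}}{p_U\,\bar p}.$$
Given either $V$ or $V'$, the coordinates of $U$ are independent, with parameters in $\{\alpha,1\}$. So (10) applies to each of the first two terms.

The exponential of the third term has expectation
$$\int\frac{\mathbb E_{V,V'}[p^Vp^{V'}]}{\bar p}\,dy=\int\bar p\,dy=1,$$
because $V$ and $V'$ are independent. Adding the three relations gives $\iota\trianglelefteq_{11}320\kappa^2\Gamma(Y)$. ∎

**Proof of Corollary 2.5.** Apply (5) to each realization of $\tilde\zeta$, and combine it with Theorem 2.4. For the last assertion, the observations in the frozen experiment are independent given $U^\circ$. Their joint information about $U^\circ$ is therefore at most the sum of their separate informations. Hence $\Phi(\tilde\zeta)\le\sum_tc_t$. ∎

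## B Proofs of Section 3

We compare the actual run with runs on reweighted samples. Points that receive weight zero serve as held-out data, as in out-of-bag estimation [3]. The reweighted runs appear only in the proof.

For $x\in\mathbb Z^{n/2}$, give $Z_{2j}$ the weight $1+x_j$ and $Z_{2j-1}$ the weight $1-x_j$ in (3). Let $p_x(y\mid S)$ be the resulting density. For fixed $S$, it has the form (7) with $v=\zeta$, and the actual run has density $p_0$.

If $x_j=\pm1$, one member of pair $j$ has weight zero. We call that point *dropped* and its partner *kept*. The density $p_x(y\mid S)$ does not depend on the dropped points. Put
$$r=\mathbb P(\Delta_j=1)=\mathbb P(\Delta_j=-1)\ge\tfrac32e^{-2}>\tfrac15.$$

**Lemma B.1.** Let $M(S,y)$ and $N(x,S,y)$ be positive measurable functions, with $N$ bounded. Suppose that, for every fixed $x$,
$$\mathbb E_S\int p_x(y\mid S)\,\frac{M(S,y)}{N(x,S,y)}\,dy\le1.\tag{11}$$
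Then, along the actual run,
$$\log M(S,Y)-\log\mathbb E_\Delta N(\Delta,S,Y)\trianglelefteq_22\kappa\hat\Gamma.$$

*Proof.* Define two functions of $(S,Y)$:
$$A_1=\mathbb E_\Delta\Big[\frac{p_\Delta}{p_0}\,\frac MN\Big],\qquad A_2=\mathbb E_\Delta\Big[\frac{p_0}{p_\Delta}\,B_\zeta(\Delta)^{2\kappa}\Big].$$
We have $\mathbb EA_1\le1$ by (11), and $\mathbb EA_2\le1$ by Lemma A.2. Hölder's inequality with three equal exponents gives
$$A_1A_2\,\mathbb E_\Delta N\ge M\big(\mathbb E_\Delta B_\zeta(\Delta)^{2\kappa/3}\big)^3\ge Me^{-2\kappa\hat\Gamma}.$$
The last step is Jensen's inequality, since $2\kappa/3\ge1$. The claim follows from $\mathbb E\sqrt{A_1A_2}\le1$. ∎

**Proof of Theorem 3.1.** Let $Z_i'=\tilde Z_{1-U_i,i}$ be the held-out points. Given $(S,Y)$, they are IID from $\mathcal D$. With $\omega$ as in Lemma A.1, put
$$\varphi(z)=\exp\Big(i\sum_t\langle\omega_t,g_t(z)\rangle\Big),\qquad h(z)=\int|\varphi(z)-\varphi(z')|^2\,\mathcal D(dz')\in[0,4].$$
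These two functions are determined by $(\omega,Y)$. Lemma A.1 gives
$$e^{-\tilde\Gamma}=\mathbb E_\omega e^{-\sum_i|\varphi(Z_i)-\varphi(Z_i')|^2},\qquad e^{-\hat\Gamma}=\mathbb E_\omega e^{-\sum_j|\varphi(Z_{2j})-\varphi(Z_{2j-1})|^2}.$$
We compare both exponents with
$$\bar\Gamma=-\log\mathbb E_\omega e^{-\sum_ih(Z_i)}.$$
Since $e^{-x}\le1-x/5$ on $[0,4]$,
$$\int e^{-|\varphi(z)-\varphi(z')|^2}\,\mathcal D(dz')\le1-h(z)/5.\tag{12}$$

*Step 1: $\hat\Gamma\trianglelefteq_{10}10\tilde\Gamma$.* By (12) and (6),
$$\mathbb E[e^{-\tilde\Gamma}\mid S,Y]\le\mathbb E_\omega e^{-\sum_ih(Z_i)/5}\le e^{-\bar\Gamma/5}.$$
Thus $\bar\Gamma\trianglelefteq_55\tilde\Gamma$. Moreover, $|\varphi(z_1)-\varphi(z_2)|^2\le2h(z_1)+2h(z_2)$, so (6) gives $\hat\Gamma\le2\bar\Gamma$. Together these prove the first relation of the theorem.

*Step 2: $\tilde\Gamma\trianglelefteq_42\bar\Gamma$.* Condition on $(S,Y)$. Let $\rho$ be the law with density $e^{\bar\Gamma-\sum_ih(Z_i)}$ relative to the law of $\omega$. Put
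$$a_i=\mathbb E_\rho|\varphi(Z_i)-\varphi(Z_i')|^2,\qquad\bar a_i=\mathbb E_\rho h(Z_i).$$
The $a_i$ are independent, lie in $[0,4]$, and have means $\bar a_i$. The relative entropy of $\rho$ with respect to the law of $\omega$ is $\bar\Gamma-\sum_i\bar a_i$. Hence $\sum_i\bar a_i\le\bar\Gamma$.

Jensen's inequality under $\rho$ gives $\tilde\Gamma\le\bar\Gamma+\sum_i(a_i-\bar a_i)$. Using $e^x\le1+x+x^2$ for $x\le1$, and $\operatorname{Var}(a_i)\le4\bar a_i$, we obtain
$$\mathbb E\big[e^{(\tilde\Gamma-\bar\Gamma)/4}\mid S,Y\big]\le\prod_ie^{\bar a_i/4}\le e^{\bar\Gamma/4}.$$

*Step 3: $\bar\Gamma\trianglelefteq_{50}25(2\kappa+1)\hat\Gamma$.* We apply Lemma B.1 with
$$M=e^{-\hat\Gamma},\qquad N(x,S,y)=\mathbb E_\omega\prod_{i\text{ kept by }x}\big(1-h(Z_i)/5\big).$$
To verify (11), fix $x$, $y$ and all points that are not dropped. This fixes both $p_x(y\mid S)$ and $N$. Discarding the pairs with $|x_j|\ne1$ gives
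$$M\le\mathbb E_\omega\prod_{j:\,|x_j|=1}e^{-|\varphi(Z_{2j})-\varphi(Z_{2j-1})|^2}.$$
By (12), the integral of the right side over the dropped points is at most $N$. Integrating over $y$ and the remaining points proves (11).

The coordinates of $\Delta$ are independent, so
$$\mathbb E_\Delta N=\mathbb E_\omega\prod_j\Big(1-\frac r5\big(h(Z_{2j-1})+h(Z_{2j})\big)\Big)\le\mathbb E_\omega e^{-\sum_ih(Z_i)/25}\le e^{-\bar\Gamma/25}.$$
Lemma B.1 now gives $\bar\Gamma/25-\hat\Gamma\trianglelefteq_22\kappa\hat\Gamma$, which is the claim of this step.

Adding Step 2 to twice Step 3 yields $\tilde\Gamma\trianglelefteq_{104}50(2\kappa+1)\hat\Gamma$. Finally, $50(2\kappa+1)\le125\kappa$, because $\kappa\ge2$. ∎

**Proof of Theorem 3.2.** Combining Theorem 2.4, for $J=[n]$, with Theorem 3.1 gives
$$\hat\Gamma\trianglelefteq_{170}120\,\iota,\qquad\iota\trianglelefteq_{11+33280\kappa^2}40000\,\kappa^3\hat\Gamma.$$
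Take expectations for the first assertion. For the second, apply Markov's inequality to each relation and take a union bound. ∎

**Proof of Remark 3.3.** Steps 1 and 2 are unchanged for odd $n$. In Step 3, give the last point weight one. That step then bounds the version of $\bar\Gamma$ that omits $h(Z_n)$, and this version is at least $\bar\Gamma-4$. Replacing $\hat\Gamma$ by $\hat\Gamma+1$ absorbs the difference. ∎

## C Proofs of Section 4

**Proof of Proposition 4.1.** Fix $|\lambda|<2$. For a fixed trajectory with output $w$, put $R=R_{\mathcal D}(w)$ and
$$H(z)=1+\lambda^2/4-\lambda\big(R-\ell(z,w)\big)\ge(1-|\lambda|/2)^2>0.$$
Let $a=1+\lambda^2/4-\lambda R$. Since $1/H$ is convex in $\ell\in[0,1]$,
$$\int\frac{\mathcal D(dz)}{H(z)}\le\frac{1-R}a+\frac R{a+\lambda}=1-\frac{(a+\lambda/2-1)^2}{a(a+\lambda)}\le1.$$
Therefore (11) holds with $M=1$ and $N=\prod_{i\text{ dropped by }x}H(Z_i)$. Moreover,
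$$\mathbb E_\Delta N=\prod_j\Big(1+r\big(H(Z_{2j-1})+H(Z_{2j})-2\big)\Big)\le\exp\Big(r\sum_i(H(Z_i)-1)\Big).$$
Taking expectations in Lemma B.1 gives
$$rn\big(\lambda\,\mathrm{EGE}-\lambda^2/4\big)\le2\kappa\,\mathbb E\hat\Gamma.$$
Let $\lambda\to2\,\mathrm{EGE}$, and use $r>1/5$. ∎

**Proof of Corollary 4.2.** The minimum is attained by the conditional law of the trajectory given $(\tilde Z,U_{\{j\}^c})$, and it equals $I(Y;U_j\mid\tilde Z,U_{\{j\}^c})$. By Theorem 2.4, it has the order of $\mathbb E\tilde\Gamma_{\{j\}}$.

We have $\mathbb E\Delta_j^2=2$ and $\mathbb P(\Delta_j\ne0)\ge2/5$. Jensen's inequality and $-\log x\ge1-x$ therefore give
$$\tfrac25\big(1-e^{-\tilde K_{jj}/8}\big)\le\tilde\Gamma_{\{j\}}\le\min\{2,\tilde K_{jj}/4\}.$$
Both sides have the order of $\min\{1,\tilde K_{jj}\}$. ∎

**Proof of Proposition 4.3.** *Part 1.* Let $G$ be the Gram matrix, and put $\sigma=2U^\circ-\mathbf 1$. The frozen experiment is equivalent to observing $X=\frac12G^{1/2}\sigma+\xi$, with $\xi$ standard Gaussian. We have
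$$\Phi(v)\ge\sum_jI(\sigma_j;X)\ge\frac12\,\mathbb E\big\|\mathbb E[\sigma\mid X]\big\|^2\ge\frac12\sum_k\frac{\lambda_k}{4+\lambda_k}.$$
The first inequality uses the independence of the $\sigma_j$, and the second is Pinsker's. The third holds because the conditional mean explains at least as much variance as the best linear estimator. The lower bound now follows from (5).

For the upper bound, let $V$ have IID Poisson(1) coordinates, and observe $X=G^{1/2}V+\xi$. Let $p_V$ be the conditional density of $X$, let $\bar p$ be its marginal density, and put $\jmath=\log(p_V/\bar p)(X)$. Two applications of Jensen's inequality give the classical comparison of cutoff rate and information:
$$e^{-\Gamma(v)}=\int\big(\mathbb E_V\sqrt{p_V}\big)^2=\mathbb E\Big[\big(\mathbb E[e^{-\jmath/2}\mid X]\big)^2\Big]\ge e^{-I(V;X)}.$$
The vector $X$ has covariance $I+G$. Since the Gaussian maximizes entropy for a given covariance, $I(V;X)\le\frac12\sum_k\log(1+\lambda_k)$.

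*Part 2.* Take $d=T=1$. Let $v$ be proportional to $(1,\dots,1)$ and $v'$ to $(2,4,\dots,2^m)$, both with Euclidean norm $L$. Each Gram matrix has the single nonzero eigenvalue $L^2$. For large $L$, all diagonal entries are at least one.

The sum $\sum_jU_j^\circ v_j$ takes $m+1$ values, so $\Phi(v)\le\log(m+1)$. The subset sums of $v'$ are distinct, and their separation grows linearly in $L$. Hence $\Phi(v')\to m\log2$ as $L\to\infty$. Choose $L$ large and apply (5). ∎
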